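\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{From a Geometric Lyapunov Measure to Global Stochastic Stability by a Small Smooth Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov measure certifies convergence of a stochastic system from almost every initial state, while a Lyapunov function certifies it from every initial state. We compare the two for discrete-time systems on a compact manifold that apply one of $Q\geq2$ local diffeomorphisms of class $C^r$, $1\le r<\infty$, independently at each step, and that have a locally stable equilibrium with a trapping neighborhood. Suppose such a system has a geometric Lyapunov measure, meaning one that dominates volume and contracts by a factor less than one. We prove that, for every small $\varepsilon$, a perturbation of $C^r$ size $\varepsilon$ makes the system almost surely stable from every initial state. The noise, the number of maps, and the dynamics near the equilibrium are unchanged. Every state can then reach the trapping neighborhood in $O(\log(1/\varepsilon))$ steps, and this order is optimal. Consequently, outside a closed nowhere dense set of systems, three certificates are equivalent: a geometric Lyapunov measure, a polynomial Lyapunov function for the trapping neighborhood, and finite dimensional Lyapunov measures with bounds uniform in the mesh. The perturbation theorem is false for $Q=1$. An example shows that other arbitrarily small perturbations can robustly destroy stability.
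\end{abstract}

\section{Introduction}

Topology often prevents a smooth deterministic system from being globally stable \cite{BB}. Rantzer \cite{Rantzer} proposed to discard a null set of initial states, and to certify the resulting almost everywhere (a.e.) stability by a density. Van Handel \cite{vH} carried this idea over to diffusions. For maps, the corresponding certificate is the Lyapunov measure of Vaidya and Mehta \cite{VM}; see also \cite{KWL}.

Our starting point is Vaidya's extension of Lyapunov measures to stochastic maps \cite{Vaidya}. That paper characterizes a.e.\ stability with geometric decay by a Lyapunov measure. It computes the measure from a Markov matrix when the noise takes finitely many values. It also treats the passage from a Lyapunov measure to a Lyapunov function, assuming that all maps contract volume and that the density is comparable to a negative power of the distance to the equilibrium.

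This leaves open how much weaker a Lyapunov measure really is than a Lyapunov function in the stochastic case. The difference lies in the \emph{exceptional set} of states from which no noise sequence leads to the equilibrium. For a deterministic system this set may be impossible to remove. We show that a single random bit per step changes the situation. Consider a system of $Q\ge2$ smooth local diffeomorphisms of a compact manifold, with a trapping neighborhood of a locally stable equilibrium. Theorem~\ref{main} says that if it has a geometric Lyapunov measure, then it is a $C^\infty$ limit of systems with the same noise that are stable from every initial state. Nothing is assumed about hyperbolicity or about the shape of the exceptional set, and two maps suffice in every dimension. It follows that the systems with a Lyapunov function are open and dense among those with a geometric Lyapunov measure (Theorem~\ref{function}). On this open set the numerical method of \cite{Vaidya} converges (Theorem~\ref{ulam}).

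It is well known that sufficiently rich noise removes exceptional sets. Examples are the avoidance of unstable points in stochastic approximation \cite{Pemantle}, stabilization by Wiener processes \cite{Nishimura,Elam}, and random maps with absolutely continuous transitions \cite{Araujo}. With two maps, however, the law of the state is atomic at all times. The closest result known to us is due to Sumi \cite{Sumi}. For random polynomial maps of the Riemann sphere, he shows that the analogous set, the kernel Julia set, is empty on an open and dense set of systems. His approximating systems can have finitely many maps, but their number is not fixed. Homburg and Nassiri \cite{HN} construct robustly minimal pairs of diffeomorphisms, which is a question of existence and not of approximation. We know of no earlier result that removes the exceptional set in the smooth topology, in arbitrary dimension, with a fixed number of maps.

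The difficulty is the one met in connecting lemmas, which for general diffeomorphisms are proved in the $C^1$ topology \cite{Hayashi,BC}. A perturbation that moves a point onto a convergent trajectory also alters that trajectory whenever it returns to the perturbed region. In addition, we must connect all points at once. Our main observation is that geometric decay leaves room to forbid one noise value on a rarely visited set. The points that cannot converge under this restriction still form a set of positive codimension, and that set does not depend on the forbidden transitions. These transitions can therefore be perturbed freely. Near finite invariant sets there may be no suitable rarely visited set, and a second argument is needed there.

Several tools are adapted from other work. The rarely visited sets are a version of Krieger's markers \cite{Krieger} and of the topological towers of \cite{BC}, built by the two-pass argument of Chv\'atal and Lov\'asz \cite{CL}. The dimension count follows the idea of \cite{SYC}, and the counting of approximate cycles follows \cite{KH}. The invariant subspace in Lemma~\ref{cone} is modeled on the filtration of \cite{FK}. We prove the versions that we use.

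Section~\ref{s-prelim} fixes the setting and Section~\ref{s-main} states the main theorem. Its proof occupies Sections~\ref{s-block}--\ref{s-finite}. Lyapunov functions are treated in Section~\ref{s-function} and finite dimensional approximation in Section~\ref{s-ulam}. Examples and conclusions follow in Sections~\ref{s-examples} and~\ref{s-concl}.

\section{Preliminaries}\label{s-prelim}

Let $X\subset\mathbb R^D$ be a compact smooth manifold of dimension $d\ge1$, with or without boundary, and let $m$ be its volume. A \emph{$C^r$ system}, $r\geq1$, is a tuple $T=(T_1,\dots,T_Q)$ of $C^r$ maps $X\to\operatorname{int}X$ whose differentials are everywhere invertible. The maps need not be injective. The dynamics is
\begin{equation}\label{rds}
x_{n+1}=T_{\xi_n}(x_n),
\end{equation}
where the $\xi_n$ are independent and $\Prob\{\xi_n=i\}=p_i>0$. The probabilities are fixed throughout, and $p_*=\min_ip_i$.

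\begin{assumption}[Local stability]\label{local}
The maps have a common fixed point $x_*$. It has an open neighborhood $\cO$ such that $T_i(\overline\cO)\subset\cO$ for all $i$, and $x_n\to x_*$ almost surely for every $x_0\in\cO$.
\end{assumption}

\begin{definition}[Stability]
The system is \emph{a.e.\ stable} if $x_n\to x_*$ almost surely for $m$-almost every $x_0$. It is \emph{globally stable} if this holds for every $x_0\in X$.
\end{definition}

Put $X_1=X\setminus\cO$ and $\tau=\inf\{n\geq0:x_n\in\cO\}$. The Perron--Frobenius operator restricted to $X_1$ and the Koopman operator are
\[
[\mathbb P_1\mu](A)=\sum_ip_i\,\mu(X_1\cap T_i^{-1}A)\quad(A\subset X_1),\qquad
\mathbb UV=\sum_ip_i\,V\circ T_i .
\]

\begin{definition}[Geometric Lyapunov measure]
This is a finite measure $\bar\mu$ on $X_1$ such that $\bar\mu\geq m$ and $\mathbb P_1\bar\mu\le\gamma\bar\mu$ for some $\gamma<1$.
\end{definition}

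As in \cite{Vaidya}, such a measure exists if and only if there are $K$ and $\beta\in(0,1)$ with
\begin{equation}\label{GD}
[\mathbb P_1^nm](X_1)=\int_X\Prob_x\{\tau>n\}\,dm(x)\le K\beta^n,\qquad n\geq0 .
\end{equation}
One direction follows by iterating the inequality. For the other, take $\bar\mu=\sum_n\gamma^{-n}\mathbb P_1^nm$ with $\beta<\gamma<1$. Clearly \eqref{GD} implies a.e.\ stability.

\subsection{Words and perturbations}

Distances are Euclidean. We write $B(x,s)$ for the open ball in $X$ and $\cN_h(A)$ for the closed $h$-neighborhood of $A$ in $X$. A set is \emph{$s$-separated} if its points are at mutual distances greater than $s$. An \emph{$h$-net} is a maximal $h$-separated subset of $X$; it has $O(h^{-d})$ points. For a system $g$ and a word $w=i_1\cdots i_n$ of length $|w|=n$, put
\[
g_w=g_{i_n}\circ\cdots\circ g_{i_1},\qquad g^{\le\ell}(x)=\{g_w(x):0\le|w|\le\ell\}.
\]

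Fix a system $T$ satisfying Assumption~\ref{local}. Put $\cO_0=\bigcup_iT_i(\overline\cO)$, and choose $\delta_0\in(0,1)$ with $\cN_{3\delta_0}(\cO_0)\subset\cO$. Choose $L\geq2$ and a small $C^1$ ball $\cU$ about $T$ so that the following hold for all $g$ in the ball of twice the radius:
\begin{itemize}
\item $g$ is a system, and its images lie in a fixed compact subset of $\operatorname{int}X$;
\item each $g_i$ is $L$-Lipschitz, and $m(g_i^{-1}A)\le L\,m(A)$ for Borel sets $A$;
\item $g_i(\overline\cO)\subset\cN_{\delta_0}(\cO_0)$.
\end{itemize}
Thus $\cO$ is invariant under $g$. One step after entering $\cO$, a trajectory is at distance at least $2\delta_0$ from $X_1$.

Let $\Pi$ be the nearest point projection onto $X$, restricted to a small compact neighborhood in $\mathbb R^D$ of the compact set just mentioned. It is a smooth submersion, so
\begin{equation}\label{tube}
\mathrm{Leb}_D(\Pi^{-1}A)\le C\,m(A).
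\end{equation}
For small maps $v_i:X\to\mathbb R^D$, define $g\oplus v$ by $(g\oplus v)_i=\Pi\circ(g_i+v_i)$. For $g$ in a $C^j$ bounded set and $v$ small in $C^j$, we have $\|g\oplus v-g\|_{C^j}\le C\|v\|_{C^j}$.

The constants $C,c>0$, and the meaning of ``small,'' may depend on $X,T,\cO,r$, the probabilities, and the parameters fixed in a statement. They never depend on the small scales, the time $n$, the point $x$, or the system $g\in\cU$.

\begin{lemma}\label{pack}
Given $k$ and $b$, there is $C(k,b)$ with the following property. For $g\in\cU$ and $s\le1$, an $s$-separated set contains at most $C(k,b)$ points $u$ such that $g^{\le k}(u)$ meets a given closed ball of radius $bs$.
\end{lemma}
\begin{IEEEproof}
The balls $B(u,s/2)$ are disjoint and have volume at least $cs^d$. Each is mapped by some $g_w$, $|w|\le k$, into a fixed ball of radius $(b+L^k)s$. The union of the preimages of that ball has volume at most $Cs^d$.
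\end{IEEEproof}

\section{Lyapunov measure and global stability}\label{s-main}

Global stability reduces to a reachability property.

\begin{lemma}\label{reach}
A system satisfying Assumption~\ref{local} is globally stable if and only if every point is carried into $\cO$ by some word. In that case the words can be chosen of length at most some $n_0\geq1$, and
\begin{equation}\label{tail}
\sup_x\Prob_x\{\tau>jn_0\}\le(1-p_*^{n_0})^j,\qquad j\geq1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Necessity is clear. The sets of points carried into $\cO$ by a word of length at most $n$ are open and increase with $n$. If they cover $X$, one of them equals $X$. The Markov property gives \eqref{tail}, and Assumption~\ref{local} gives convergence.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $Q\geq2$ and $1\le r<\infty$. Let $T$ be a $C^r$ system that satisfies Assumption~\ref{local} and has a geometric Lyapunov measure. There is a constant $C$ such that, for every small $\varepsilon>0$, some $C^r$ system $g$ with $Q$ maps has the following properties.
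\begin{enumerate}
\item $\|g-T\|_{C^r}\le\varepsilon$, and $g=T$ on $\overline\cO$.
\item For every $x\in X$ there is a word $w$ with $|w|\le C\log(1/\varepsilon)$ and $g_w(x)\in\cO$.
\end{enumerate}
In particular, $g$ is globally stable. If $T$ is $C^\infty$, then so is $g$, and $T$ is a $C^\infty$ limit of globally stable systems.
\end{theorem}

By \eqref{tail}, the mean of $\tau$ for $g$ is bounded by a power of $1/\varepsilon$, uniformly in the initial state.

The order of the word length is optimal whenever $T$ is not globally stable. Indeed, take $x$ with $T_w(x)\in X_1$ for all $w$, and let $\|g-T\|_{C^0}\le\varepsilon\le\delta_0$. Then $|g_w(x)-T_w(x)|\le\varepsilon L^{|w|}$ for all $w$. If $g_w(x)\in\cO$, appending one letter gives $\varepsilon L^{|w|+1}\geq2\delta_0$.

Until the proof of Theorem~\ref{main} is complete, $T$, $Q$ and $r$ are as in its statement.

\section{Perturbation of blocked transitions}\label{s-block}

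\begin{definition}[Blocking]
Let $g$ be a system. A \emph{blocking} is a tuple $(S_1,\dots,S_Q)$ of subsets of $X$. A word $i_1\cdots i_n$ is \emph{admissible} from $x_0$ if the trajectory $x_k=g_{i_k}(x_{k-1})$ satisfies $x_{k-1}\notin S_{i_k}$ for all $k$. A point $x$ is \emph{$(J,\ell,s)$-exposed} if $g^{\le\ell}(x)$ contains an $s$-separated set of $J$ points $z$, each satisfying $B(z,s)\subset S_i$ for some $i$.
\end{definition}

If $v_i=0$ outside $S_i$ for all $i$, then every admissible trajectory of $g$ is also a trajectory of $g\oplus v$. The next lemma uses such a perturbation to lead all exposed points out of a given thin set.

\begin{lemma}\label{kick}
Fix $\alpha\in(0,1]$, $K_1>0$, and integers $\ell\geq0$ and $J>3d/\alpha$. There is $M$ such that the following holds for all small $s$. Let $g\in\cU$, let $(S_i)$ be a blocking, and let $A\subset X$ satisfy
\[
m(\cN_h(A))\le K_1h^\alpha\qquad\text{for }s^M\le h\le1 .
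\]
Then there is a $C^\infty$ perturbation $v$, with $\|v\|_{C^r}\le s$ and $v_i=0$ outside $S_i$, such that $(g\oplus v)^{\le\ell+1}(x)\not\subset A$ for every $(J,\ell,s)$-exposed point $x$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\geq1/3$. For $a$ in an $(s/10)$-net, put $\varphi_a(x)=\varphi((x-a)/s)$. These functions have bounded overlap. Put $\eta=s^{r+2}$. For each pair $(a,i)$ with $B(a,s/2)\subset S_i$, choose $t_{a,i}$ independently and uniformly in the ball of radius $\eta$ in $\mathbb R^D$. Summing over these pairs, set
\[
v_i=\sum_a\varphi_a\,t_{a,i},\qquad g'=g\oplus v .
\]
Then $v_i=0$ outside $S_i$, $\|v\|_{C^0}\le C\eta$, and $\|v\|_{C^r}\le Cs^2\le s$.

\emph{Truncation.} For any $x$, the number of nonzero values $\varphi_a(y)$ with $y\in g'^{\le\ell}(x)$ is less than a constant integer $k$. Define
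\[
h_0=\eta,\qquad h_j=h_{j-1}^{3D/\alpha}\quad(1\le j\le k),
\]
and define $M$ by $h_k=s^M$. For each $j\geq1$ fix an $h_j$-net. Let $\hat g^{\,j}$ be the discontinuous system obtained from $g'$ by replacing $\varphi_a$ with $0$ wherever $\varphi_a<h_{j-1}/2$.

Given $x$, there is $j$ such that none of the above values lies in $(h_j,h_{j-1})$. Let $\hat x$ be a point of the $h_j$-net within $h_j$ of $x$. We claim that
\begin{equation}\label{track}
|\hat g^{\,j}_w(\hat x)-g'_w(x)|\le Ch_j,\qquad|w|\le\ell+1 .
\end{equation}
Suppose this holds for $\hat y=\hat g^{\,j}_w(\hat x)$ and $y=g'_w(x)$, where $|w|\le\ell$. Then $|\varphi_a(\hat y)-\varphi_a(y)|\le Ch_j/s<h_{j-1}/4$. So a term is retained at $\hat y$ exactly when $\varphi_a(y)\geq h_{j-1}$, and the other terms have $\varphi_a(y)\le h_j$. The two perturbations therefore differ by at most $C\eta h_j/s\le h_j$. The claim follows by induction on $|w|$.

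Hence, if an exposed $x$ has $g'^{\le\ell+1}(x)\subset A$, then the event
\[
\mathcal E(j,\hat x)=\{\hat g^{\,j}_w(\hat x)\in\cN_{Ch_j}(A)\text{ for all }|w|\le\ell+1\}
\]
occurs for some $j$ and some net point $\hat x$ within $h_j$ of an exposed point.

\emph{Probability of $\mathcal E(j,\hat x)$.} Compute the points $\hat g^{\,j}_w(\hat x)$ in a fixed order of nondecreasing word length. Reveal each $t_{a,i}$ only when it first appears with a nonzero truncated coefficient. Call a step \emph{fresh} if it reveals at least one variable. At such a step the coefficients are determined by the past. Condition also on all but one of the new variables. The new point then has the form $\Pi(u+bt)$, where $u$ and $b\geq h_{j-1}/2$ are fixed and $t$ is uniform in the ball of radius $\eta$. By \eqref{tube}, it lies in $\cN_{Ch_j}(A)$ with conditional probability at most
\[
C(\eta h_{j-1})^{-D}h_j^\alpha\le Ch_{j-1}^{-2D}h_j^\alpha=Ch_j^{\alpha/3}.
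\]

There are always at least $J$ fresh steps. To see this, let $z=g_w(x)$ be one of the $J$ points attached to an exposed $x$ within $h_j$ of $\hat x$, with $B(z,s)\subset S_i$. Choose a center $a$ within $s/10$ of $z$. Then $B(a,s/2)\subset S_i$. Also $|\hat g^{\,j}_w(\hat x)-z|\le C\eta\le s/10$, so $t_{a,i}$ appears with coefficient $1$ in the step for the word $wi$. The $J$ centers are at mutual distances at least $4s/5$. Their functions $\varphi_a$ thus have disjoint supports, and the $J$ variables are revealed at different steps.

Applying the conditional bound at the first $J$ fresh steps gives $\Prob\,\mathcal E(j,\hat x)\le Ch_j^{J\alpha/3}$. The sum over $j$ and $\hat x$ is at most $C\sum_jh_j^{J\alpha/3-d}$, which is less than $1$ for small $s$.
\end{IEEEproof}

We next construct the sets on which letters will be blocked.

\begin{lemma}\label{marker}
Given $R$ and $J$, there is $N'$ such that the following holds for every $\ell_0$ and all $s$ small in terms of $R,J,\ell_0$. Let $g\in\cU$ and $G\subset X$. There are a finite set $Y\subset G$ and disjoint Borel sets $C_y\subset B(y,2s)$, $y\in Y$, with union $S$, such that:
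\begin{enumerate}
\item If $x\in C_y$, $|w|\le R$ and $g_w(x)\in S$, then $g_w(x)\in C_y$.
\item If $g^{\le\ell_0}(x)$ contains an $s$-separated set of $N'$ points of $G$, then $g^{\le\ell_0+2R}(x)$ contains an $s$-separated set of $J$ points $z$, each satisfying $B(z,s^3)\subset C_y$ for some $y$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $Y$ be a maximal $s$-separated subset of $G$. Join distinct $y,y'\in Y$ if some word of length at most $R$ maps a point of $B(y,2s)$ into $B(y',2s)$, or conversely. By Lemma~\ref{pack} this graph has bounded degree. It therefore has a proper coloring with colors $1,\dots,\chi$, where $\chi$ depends only on $R$ and the fixed data.

\emph{Choice of radii.} Choose $\rho_y\in(s,2s)$ independently and uniformly, and put $\ell'=\ell_0+2R+2\chi R$. Call $y$ \emph{critical} for $x$ if $\big||u-y|-\rho_y\big|\le s^2$ for some $u\in g^{\le\ell'}(x)$. If $x$ is replaced by a nearest point of an $s^2$-net, the same inequality holds with $Cs^2$ on the right. For a fixed net point, only boundedly many $y$ can satisfy this weaker inequality. They do so independently, each with probability at most $Cs$. So the probability that some $x$ has $2d+1$ critical points is at most $Cs^{-2d}s^{2d+1}<1$. Fix radii for which every $x$ has at most $2d$ critical points.

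\emph{Construction.} Order $Y$, and let $E_y$ be $B(y,\rho_y)$ minus the earlier balls. The set $E=\bigcup_yE_y$ contains $G$. Give each point of $E_y$ the color of $y$. For $x,x'\in E$, draw an arrow $x\to x'$ if $x'\in g^{\le R}(x)$ and the two points lie in different sets $E_y$. The two ends of an arrow have different colors.

Going through the colors in increasing order, put $x\in E$ into $S'$ unless it has an arrow to a point of $S'$ of smaller color. Every arrow within $S'$ then increases the color. Going through the colors in decreasing order, put $x\in S'$ into $S$ unless it has an arrow to a point of $S$. Set $C_y=S\cap E_y$.

There is no arrow within $S$, which proves 1). Every point of $E$ reaches $S$ by at most two arrows. By induction on the colors, whether $z\in C_y$ depends only on which balls $B(y',\rho_{y'})$ contain each $g_w(z)$, $|w|\le2\chi R$. In particular $C_y$ is Borel.

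\emph{Proof of 2).} Each of the $N'$ given points $u$ has a point $z(u)\in S\cap g^{\le2R}(u)$. Discard $u$ if $g^{\le2R+2\chi R}(u)$ meets $B(y,3s)$ for some $y$ critical for $x$. By Lemma~\ref{pack}, the number discarded is bounded in terms of $R$. For a remaining $u$, every point $u'\in g^{\le2\chi R}(z(u))$ satisfies $\big||u'-y|-\rho_y\big|>s^2$ for all $y$. Since $L^{2\chi R}s^3<s^2$, the ball $B(z(u),s^3)$ lies in a single $C_y$. By Lemma~\ref{pack} again, the number of $u$ with $z(u)$ in a given closed ball of radius $s$ is bounded in terms of $R$. If $N'$ is large in terms of $R$ and $J$, we can therefore select $J$ of the points $z(u)$ that are $s$-separated.
\end{IEEEproof}

\section{Points with large orbits}\label{s-large}

\begin{definition}[Confined and slow points]
A point is \emph{$(N,\rho)$-confined} if it belongs to a set $P$ of at most $N$ points with $T_i(P)\subset\cN_\rho(P)$ for all $i$.

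A point $y$ is \emph{$(N,R,\rho)$-slow} if there is a letter $j(y)$ with the following property. Run \eqref{rds} from $y$, with first letter $j(y)$ and the later letters random, and let $\theta=\inf\{n\geq1:|x_n-y|\le\rho\}$. Then $E[\min(\theta,R)]\geq N$.
\end{definition}

\begin{lemma}\label{slow}
For every $N$ there is $R$ with the following property. For every $N'$ there is $k$ such that, for all $\rho>0$ and $x\in X$, either $x$ is $(k,k\rho)$-confined, or $T^{\le k}(x)$ contains a $\rho$-separated set of $N'$ points that are $(N,R,\rho)$-slow.
\end{lemma}

\begin{IEEEproof}
We use the following limit construction twice. Given sequences $y_k\in X$ and $\rho_k>0$, pass to a subsequence along which $|T_u(y_k)-T_w(y_k)|/\rho_k$ converges in $[0,\infty]$ for all words $u,w$. Write $u\sim w$ if the limit is finite. This is an equivalence relation. Since the maps are Lipschitz, $u\sim w$ implies $ui\sim wi$. The classes form a directed graph $\Gamma$, carrying a Markov chain, and every class is accessible from that of the empty word. If $\Gamma$ is finite, choosing representatives shows that $y_k$ is $(|\Gamma|,C'\rho_k)$-confined for some $C'$ and all large $k$.

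\emph{Step 1.} There is $R$ such that, for all $\rho$ and $x$, either $x$ is $(N,R\rho)$-confined or $T^{\le R}(x)$ contains an $(N,R,\rho)$-slow point.

Otherwise take a counterexample $(y_k,\rho_k)$ for each $R=k$, and form $\Gamma$. Fix a word $u$ and an integer $n$. For large $k$ the point $T_u(y_k)$ is not slow. Averaging over the first letter gives $E[\min(\theta,k)]<N$ for the fully random trajectory from this point. For large $k$ and $|w|\le n$, the inequality $|T_{uw}(y_k)-T_u(y_k)|\le\rho_k$ implies $uw\sim u$. So the return time $\theta_u$ of the chain on $\Gamma$ to the class of $u$ satisfies $E[\min(\theta_u,n)]\le N$. Hence $E[\theta_u]\le N$ for every $u$.

All states are thus positive recurrent. Since all are accessible from one state, the chain is irreducible. Its stationary probabilities are $1/E[\theta_u]\geq1/N$, so $|\Gamma|\le N$. Then $y_k$ is $(N,k\rho_k)$-confined for large $k$, a contradiction.

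\emph{Step 2.} Fix this $R$ and any $N'$. Suppose the conclusion of the lemma has a counterexample $(y_k,\rho_k)$ for each $k$. Then $\Gamma$ is infinite, and so $\rho_k\to0$. By K\"onig's lemma, infinitely many classes have infinitely many descendants. Let $u$ represent such a class. If $T_u(y_k)$ were $(N,R\rho_k)$-confined, each $T_{uw}(y_k)$ would lie within $RL^{|w|}\rho_k$ of one set of $N$ points. For large $k$ this is impossible, because $u$ has $N+1$ inequivalent descendants. By Step 1, for each large $k$ there is $w$ with $|w|\le R$ such that $T_{uw}(y_k)$ is slow.

The number of classes from which a given class is reached within $R$ steps is at most $C(R,1)$. This follows from Lemma~\ref{pack}, applied to any finite collection of them at a scale equal to a large constant times $\rho_k$. So if we start from sufficiently many classes $u$, at least $N'$ of the classes $uw$ are distinct, whichever words $w$ occur. For large $k$ the corresponding slow points are $\rho_k$-separated and belong to $T^{\le k}(y_k)$. This is a contradiction.
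\end{IEEEproof}

We now use the Lyapunov measure. With $\beta$ from \eqref{GD}, fix an integer $N$ and a number $\alpha$ such that
\begin{equation}\label{alpha}
p_*^{2/N}\geq\beta^{1/2},\qquad\alpha=\min\Big\{1,\frac{\log(1/\beta)}{2\log L}\Big\}.
\end{equation}
Fix an integer $J>3d/\alpha$. Take, in this order, $R$ from Lemma~\ref{slow}, $N'$ from Lemma~\ref{marker}, and $k$ from Lemma~\ref{slow}. For small $s$ put $\rho=4L^Rs$. Apply Lemma~\ref{marker} to $g=T$, with $\ell_0=k$ and with $G$ the set of $(N,R,\rho)$-slow points. On $C_y$ block all letters except $j(y)$:
\begin{equation}\label{blocking}
S_i=\bigcup\{C_y:y\in Y,\ j(y)\neq i\}.
\end{equation}

\begin{lemma}\label{thin}
Let $A_n$ be the set of points from which no word of length at most $n$, admissible for $T$ and \eqref{blocking}, leads into $\cO$. There is $K_1$, independent of $s$ and $n$, such that
\[
m(\cN_h(A_n))\le K_1h^\alpha\qquad\text{for }L^{-n}\le h\le1 .
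\]
\end{lemma}

\begin{IEEEproof}
From a point $x$, generate a random admissible word by the following rule. In $C_y$ use the letter $j(y)$. Outside $S=\bigcup_yC_y$ draw a letter with the probabilities $p_i$. Let $t_1<t_2<\cdots$ be the times of the visits to $S$, with the value $\infty$ if there are no more visits.

Suppose the state at time $t_a$ is in $C_y$. If $t_{a+1}-t_a\le R$, then the next visit is also in $C_y$, by Lemma~\ref{marker}. The trajectory from $y$ with the same letters is then within $2sL^R+2s\le\rho$ of $y$. Until the next visit, these letters are $j(y)$ followed by independent letters. Since $y$ is slow,
\[
E[\min(t_{a+1}-t_a,R)\mid\text{the past up to time }t_a]\geq N .
\]
Let $H$ be the number of visits before time $n$. We have $\sum_{a\le H}\min(t_{a+1}-t_a,R)\le n+R$, so $E[H]\le(n+R)/N$. With probability at least $1/2$, therefore, $H\le2(n+R)/N$.

The probability of a word of length $n$ under the original noise is at least $p_*^H$ times its probability under the rule. If $x\in A_n$, every word produced by the rule avoids $\cO$ up to time $n$. Hence
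\begin{equation}\label{survive}
\Prob_x\{\tau>n\}\geq\tfrac12p_*^{2(n+R)/N}\geq c\beta^{n/2},\qquad x\in A_n .
\end{equation}

Let $n\geq1$ and $|x'-x|\le\delta_0L^{-n}$. If a trajectory from $x'$ is in $\cO$ at time $n-1$, it is in $\cO_0$ at time $n$. The trajectory from $x$ with the same letters is then in $\cO$. So $\Prob_{x'}\{\tau>n-1\}\geq\Prob_x\{\tau>n\}$. Combining \eqref{survive} with \eqref{GD} gives
\[
m(\cN_{\delta_0L^{-n}}(A_n))\le C\beta^{n/2}\le CL^{-\alpha n}.
\]
The lemma follows because $A_n\subset A_{n'}$ for $n'\le n$.
\end{IEEEproof}

Put $C_0=4kL^R$ and
\[
Z_s=\{x\in X_1:x\text{ is }(k,C_0s)\text{-confined}\}.
\]

\begin{proposition}\label{stage}
There is $M_1\geq3$ such that, for small $s$, some system $g^1=T\oplus v^1$, with $v^1$ smooth and $\|v^1\|_{C^r}\le s^3$, has the following property. If $\|g-g^1\|_{C^0}\le s^{M_1}$, then $g$ carries every point outside $Z_s$ into $\cO$ by a word of length at most $C\log(1/s)$.
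\end{proposition}

\begin{IEEEproof}
Put $\ell=k+2R$. Since $Q\geq2$, every $C_y$ is contained in some $S_i$. By Lemmas~\ref{slow} and~\ref{marker}, every $x\in X_1\setminus Z_s$ is $(J,\ell,s^3)$-exposed. Take $M$ from Lemma~\ref{kick}, and let $n$ be least with $L^{-n}\le s^{3M}$. By Lemma~\ref{thin}, we can apply Lemma~\ref{kick} to $A_n$ at scale $s^3$. This defines $v^1$.

Under $g^1$, a word of length at most $\ell+1$ takes $x$ outside $A_n$. An admissible word of length at most $n$ then leads into $\cO$, and its trajectory is not affected by $v^1$. One more letter gives distance at least $2\delta_0$ from $X_1$. The same word works for $g$ if $s^{M_1}L^{n+\ell+2}\le\delta_0$. Since $n=O(\log(1/s))$, this holds for a constant $M_1$.
\end{IEEEproof}

\section{Points near finite orbits}\label{s-finite}

It remains to lead every point out of $Z_s$. We keep $k$, $C_0$ and $M_1$ from Section~\ref{s-large}; the other parameters will be chosen afresh.

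Let $\cP$ be the set of points $q$ whose orbit $\mathrm{orb}(q)=\{T_w(q):w\text{ a word}\}$ has at most $k$ points, lies in $X_1$, and is strongly connected. The last condition means that each point of the orbit can be reached from every other. The set $\cP$ is invariant and lies in $\operatorname{int}X$. It is compact: along a subsequence the letters act on the labeled orbits in the same way, and these relations pass to the limit.

\begin{lemma}\label{drift}
Let $\|g-T\|_{C^0}\le s$.
\begin{enumerate}
\item Given $\delta>0$, if $s$ is small and $g^{\le k}(x)\subset Z_s$, then $g^{\le k}(x)$ meets $\cN_\delta(\cP)$.
\item There is $C_2\geq1$ such that every $g$-trajectory $x_0,\dots,x_n$ in $Z_s$ and every $q\in\cP$ satisfy
\[
\dist(x_n,\mathrm{orb}(q))\le C_2(|x_0-q|+ns).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Otherwise take a limit $x$ of counterexamples as $s\to0$. Its $T$-orbit has at most $k$ points, equals $T^{\le k}(x)$, and lies in $X_1$. A minimal nonempty invariant subset of this orbit is contained in $\cP$. So $T^{\le k}(x)$ meets $\cP$, which contradicts the choice of the counterexamples.

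2) Let $x\in Z_s$, with confining set $P$. Choose maps $f_i:P\to P$ within $C_0s$ of $T_i$. For $|w|\le k+1$ we have $|T_w(x)-f_w(x)|\le Cs$, and $f_w(x)=f_{w'}(x)$ for some $w'$ with $|w'|<k$. Hence $T^{\le k+1}(x)\subset\cN_{Cs}(T^{\le k}(x))$. Since $|x_{j+1}-T_i(x_j)|\le s$ for some $i$, it follows that
\[
T^{\le k}(x_{j+1})\subset\cN_{Cs}(T^{\le k}(x_j)).
\]
Iterate this inclusion, and note that $T^{\le k}(x_0)$ lies within $L^k|x_0-q|$ of $\mathrm{orb}(q)$.
\end{IEEEproof}

Call $S\subset X$ \emph{$R$-sparse} for $g$ if $g_w(S)\cap S=\emptyset$ whenever $1\le|w|\le R$. The next lemma replaces Lemma~\ref{thin} near a finite orbit. Unlike that lemma, it applies to all systems near $T$.

\begin{lemma}\label{cone}
For each $q\in\cP$ there are $R$ and $\Lambda>1$ such that the following holds for every small $\delta>0$. Let $\|g-T\|_{C^1}\le\delta$, let $S$ be $R$-sparse for $g$, and use the blocking $(S,\emptyset,\dots,\emptyset)$. Let $A_n(q)$ be the set of $x$ such that
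\[
|g_w(x)-T_w(q)|\le\delta\quad\text{for every $w$ admissible from $x$ with }0\le|w|\le n .
\]
Then $m(\cN_h(A_n(q)))\le Ch$ for $\Lambda^{-n}\le h\le1$, with $C$ independent of $g$, $S$ and $n$.
\end{lemma}

\begin{IEEEproof}
Work in fixed charts about the points $a\in\mathrm{orb}(q)$. Define
\[
\lambda(a,u)=\limsup_{n\to\infty}\ \max_{|w|=n}|DT_w(a)u|^{1/n},\qquad\lambda=\max_{a,u}\lambda(a,u).
\]
The sublevel sets of $\lambda(a,\cdot)$ are subspaces, so this function takes finitely many values.

\emph{Step 1: $\lambda>1$.} Suppose not, and take $\nu>1$. In the norms $\sup_w\nu^{-|w|}|DT_w(a)u|$, each $DT_i(a)$ has norm at most $\nu$. Near the orbit, each $T_i$ therefore multiplies the distance to it by at most $\nu^2$. All trajectories starting within $c\nu^{-2n}$ of $q$ stay within $\delta_0$ of the orbit up to time $n+1$. They cannot be in $\cO$ at time $n$, since $\cO_0$ is at distance at least $3\delta_0$ from $X_1$. Then \eqref{GD} gives $c\nu^{-2nd}\le K\beta^n$ for all $n$, which is false for $\nu$ close to $1$.

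\emph{Step 2: an expanding quotient.} Put $F_a=\{u:\lambda(a,u)<\lambda\}$. Then $DT_i(a)F_a\subset F_{T_i(a)}$. The differentials are invertible and the orbit is strongly connected, so all $F_a$ have the same dimension. This dimension is less than $d$. Choose $1<\lambda_0<\lambda_1<\lambda_2<\lambda$, with $\lambda_0$ larger than all growth rates on the spaces $F_a$. As in Step 1, choose norms $\|\cdot\|$ on the $F_a$ in which each $DT_i(a)|_{F_a}$ has norm at most $\lambda_0$.

Write $u=u'+u''$, with $u'\in F_a$ and $u''\in F_a^\perp$. On $F_a^\perp$ define $B_wu=(DT_w(a)u)''$. These maps are invertible and compose along words, since they represent the action on the quotients by $F_a$. Moreover,
\begin{equation}\label{triangular}
\|(DT_i(a)u)'\|\le\lambda_0\|u'\|+C|u''| .
\end{equation}
For each nonzero $u\in F_a^\perp$, some word satisfies $|B_wu|>\lambda_2^{|w|}|u|$. Otherwise \eqref{triangular} would give $\lambda(a,u)\le\lambda_2$, and hence $u\in F_a$. By compactness of the unit spheres, these words can be taken of length at most some $k'$. Define the norms
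\[
\Phi(u)=\max_{|w|\le k'}\lambda_2^{-|w|}|B_wu|,\qquad u\in F_a^\perp .
\]
For $u\neq0$ the maximum is attained at a nonempty word. Its first letter $i=i(a,u)$ satisfies $\Phi(B_iu)\geq\lambda_2\Phi(u)$.

\emph{Step 3: separating two points.} Take distinct $x,y\in A_n(q)$, and apply the same letters to both. Let $u_j$ be their difference in the chart after $j$ steps, and put $\Phi_j=\Phi(u_j'')$ and $\kappa_j=\|u_j'\|/\Phi_j$. Assume that $\|u_0'\|\le\Phi_0$.

If either current point is in $S$, use the letter $2$ and call the step \emph{forced}. Otherwise use the letter $i(a,u_j'')$, where $a$ is the current point of the orbit of $q$. The resulting word is admissible from both $x$ and $y$. Among any $l$ consecutive steps, at most $2l/R+2$ are forced.

Up to time $n$, both points stay within $\delta$ of the current point $a$. So $u_{j+1}=DT_i(a)u_j+o(1)|u_j|$ as $\delta\to0$, uniformly in $g$. Put $\vartheta=\lambda_0/\lambda_1<1$. There is $C_1\geq1$ such that, for any prescribed $\kappa^*$ and all sufficiently small $\delta$, the bound $\kappa_j\le\kappa^*$ implies
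\begin{align*}
\Phi_{j+1}&\geq\lambda_1\Phi_j,&\kappa_{j+1}&\le\vartheta\kappa_j+C_1&&\text{at an unforced step},\\
\Phi_{j+1}&\geq\Phi_j/C_1,&\kappa_{j+1}&\le C_1\kappa_j+C_1&&\text{at a forced step}.
\end{align*}
The constant $C_1$ does not depend on $\kappa^*$, because the error term can be made an arbitrarily small multiple of $\Phi_j$.

Choose $R$ so that $(C_1/\vartheta)^{2/R}\le\vartheta^{-1/2}$ and $(C_1\lambda_1)^{2/R}\le\lambda_1^{1/2}$. The product of the coefficients of $\kappa_j$ over $l$ consecutive steps is then at most $(C_1/\vartheta)^2\vartheta^{l/2}$. With
\[
\kappa^*=(C_1/\vartheta)^2\Big(1+\frac{C_1}{1-\sqrt\vartheta}\Big),
\]
induction gives $\kappa_j\le\kappa^*$ for all $j\le n$. Consequently $\Phi_n\geq c\Lambda^n\Phi_0$, where $\Lambda=\sqrt{\lambda_1}$. Since $\Phi_n$ is bounded, $|x-y|\le C\Lambda^{-n}$.

Including the case $\|u_0'\|>\Phi_0$, we obtain, in the chart at $q$,
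\[
|x-y|\le C\|(x-y)'\|+C\Lambda^{-n}\qquad\text{for all }x,y\in A_n(q).
\]
Cover the projection of $A_n(q)$ to $F_q$ by cubes of side $h$. This covers $A_n(q)$ by at most $Ch^{1-d}$ sets of diameter at most $Ch$, and the lemma follows.
\end{IEEEproof}

To use Lemma~\ref{cone} we need sparse sets that every orbit meets. They cannot exist while there are finite orbits. The next lemma removes all finite orbits, at a scale polynomial in the size of the perturbation.

\begin{lemma}\label{free}
Given $R$ and $N'$, there are $\ell_0$ and $M_2\geq1$ such that the following holds for small $\eta$ and every $g\in\cU$. There is a polynomial $v$ with $\|v\|_{C^r}\le\eta$ such that, for $g'=g\oplus v$ and every $x$, the set $g'^{\le\ell_0}(x)$ contains an $\eta^{M_2}$-separated set of $N'$ points $y$ satisfying
\begin{equation}\label{noreturn}
|g'_w(y)-y|>\eta^{M_2}\qquad\text{for }1\le|w|\le R .
\end{equation}
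\end{lemma}

\begin{IEEEproof}
Put $\ell_0=N'+2R$, and let $k_0$ be the number of words of length at most $\ell_0$. Let each $v_i$ be a polynomial map of degree at most $k_0$, with all coefficients independent and uniform in $[-c\eta,c\eta]$. Choose $c$ so that $\|v\|_{C^r}\le\eta$. Put
\[
b=D(k_0+1)^2+1,\qquad\sigma_j=\eta^{b^j}\quad(0\le j\le k_0^2),\qquad M_2=b^{k_0^2}.
\]

Fix $j<k_0^2$, and write $\sigma=\sigma_j$ and $t=\sigma_{j+1}$. A \emph{configuration} at level $j$ consists of $l\le k_0$ points $z_1,\dots,z_l$ of a fixed $t$-net that are $(\sigma/2)$-separated, together with $l+1$ triples $(a,i,a')$ whose pairs $(a,i)$ are distinct. It \emph{occurs} if $|g'_i(z_a)-z_{a'}|\le(2L+2)t$ for all these triples.

The interpolation polynomials
\[
\prod_{e\neq a}\frac{\langle x-z_e,z_a-z_e\rangle}{|z_a-z_e|^2}
\]
have coefficients at most $C\sigma^{-k_0}$. So the linear map from the coefficients of $v$ to the $l+1$ vectors $v_i(z_a)$ has a right inverse of norm at most $C\sigma^{-k_0}$. The joint density of these vectors is therefore at most $C(\eta\sigma^{k_0})^{-D(l+1)}\le C\sigma^{1-b}$. By \eqref{tube}, a configuration occurs with probability at most $Ct^{d(l+1)}\sigma^{1-b}$. There are at most $Ct^{-dl}$ configurations with $l$ points, and $t^d\sigma^{1-b}\le\sigma\le\eta$. For small $\eta$ we can thus fix $v$ so that no configuration occurs at any level.

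Given $x$, choose $j<k_0^2$ so that no distance between points of $g'^{\le\ell_0}(x)$ lies in $(t,\sigma]$. Identify two words $u,w$ of length at most $\ell_0$ if $|g'_u(x)-g'_w(x)|\le t$. This is an equivalence relation because $2t\le\sigma$. The \emph{depth} of a class is the least length of a word in it. For $|u|<\ell_0$, draw an edge labeled $i$ from the class of $u$ to the class of $ui$. Its endpoint depends only on the class of $u$ and on $i$, because $Lt\le\sigma$.

In this graph, any $l$ vertices span at most $l$ edges. Otherwise, moving one point of each class to the net would give a configuration that occurs. This has two consequences.

First, there is a vertex of each depth $n\le\ell_0$. If depth $n$ were missing, the $l$ vertices of smaller depth would span $Ql>l$ edges.

Second, the graph is connected and has no more edges than vertices, so it has at most one cycle. At most $R$ vertices therefore lie on closed directed walks of length between $1$ and $R$.

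There are more than $N'+R$ vertices of depth at most $\ell_0-R$. Choose $N'$ of them that lie on no such walk, and take $y=g'_u(x)$ for a shortest word $u$ in each. These points are $\sigma$-separated and satisfy \eqref{noreturn}, since $\sigma\geq\eta^{M_2}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}}

\emph{Constants.} For each $q\in\cP$ choose $\delta_q$ as in Lemma~\ref{cone}, so small that $\mathrm{orb}(q)$ is $(L+2)\delta_q$-separated. Cover $\cP$ by finitely many balls $B(q,\delta_q/(2C_2))$, and let $\Omega$ be their union. Let $R$ be the largest and $\Lambda$ the smallest of the corresponding constants in Lemma~\ref{cone}. If $\cP$ is empty, take $\Omega=\emptyset$, $R=1$ and $\Lambda=2$. Put $J=3d+1$. Take $N'$ from Lemma~\ref{marker}, take $\ell_0$ and $M_2$ from Lemma~\ref{free}, and put $\ell=\ell_0+2R$. None of these choices depends on $s$.

\emph{The first two perturbations.} For small $s$, let $g^1$ be given by Proposition~\ref{stage}. Apply Lemma~\ref{free} to $g^1$ with $\eta=s^{M_1+1}$, and call the result $g^2$. Then $\|g^2-T\|_{C^r}\le s$.

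Put $\sigma=\eta^{M_2}/(4L^R)$. Apply Lemma~\ref{marker} to $g^2$ at scale $\sigma$, with $G$ the set of points satisfying \eqref{noreturn}. The resulting set $S$ is $R$-sparse for $g^2$. Indeed, a return within $R$ steps would be to the same $C_y$, and would give $|g^2_w(y)-y|\le2\sigma L^R+2\sigma\le\eta^{M_2}$. For the blocking $(S,\emptyset,\dots,\emptyset)$, every point of $X$ is $(J,\ell,\sigma^3)$-exposed.

\emph{The third perturbation.} Let $K_1$ exceed the sum of the constants $C$ in Lemma~\ref{cone} over the chosen points $q$. Take $M$ from Lemma~\ref{kick} with $\alpha=1$, and let $n$ be least with $\Lambda^{-n}\le\sigma^{3M}$. Since $\sigma$ is a constant times a fixed power of $s$,
\[
n=O(\log(1/s)),\qquad\text{and hence }ns\to0\text{ as }s\to0 .
\]
Let $A$ be the set of $x\in\Omega$ from which every admissible $g^2$-trajectory of length at most $n$ stays in $Z_s$.

We claim that $A\subset\bigcup_qA_n(q)$. Let $x\in A\cap B(q,\delta_q/(2C_2))$. By Lemma~\ref{drift}, for small $s$ each admissible trajectory from $x$ of length at most $n$ stays within $\delta_q$ of $\mathrm{orb}(q)$. If it is within $\delta_q$ of $T_w(q)$, then after the letter $i$ it is within $(L+1)\delta_q$ of $T_{wi}(q)$. By the separation of the orbit, the orbit point within $\delta_q$ of it must be $T_{wi}(q)$. The claim follows by induction.

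By Lemma~\ref{cone}, we can apply Lemma~\ref{kick} to $g^2$ and $A$ at scale $\sigma^3$. Call the resulting system $g$. For small $s$,
\[
\|g-g^1\|_{C^0}\le C(\eta+\sigma^3)\le s^{M_1},\qquad\|g-T\|_{C^r}\le s .
\]

\emph{Every point reaches $\cO$.} Suppose that $g^{\le k+\ell+1+n}(x)\subset Z_s$. The set $\cP$ is compact and $T$-invariant, and $\Omega$ is a neighborhood of it. So for small $s$, Lemma~\ref{drift} gives $x'\in g^{\le k}(x)$ close enough to $\cP$ that $g^{\le\ell+1}(x')\subset\Omega$. By the choice of $g$, some $x''\in g^{\le\ell+1}(x')$ is not in $A$. Since $x''\in\Omega$, some admissible $g^2$-trajectory from $x''$ leaves $Z_s$ within $n$ steps. This is also a $g$-trajectory, a contradiction.

Every point thus leaves $Z_s$ by a word of length $O(\log(1/s))$. By Proposition~\ref{stage}, it then reaches $\cO$ by another such word.

\emph{Restoring the maps on $\overline\cO$.} Choose an open set $\cO'\supset\overline\cO$ with $T_i(\cO')\subset\cN_{\delta_0}(\cO_0)$ for all $i$. Choose a smooth $\psi:X\to[0,1]$ that vanishes on $\overline\cO$ and equals $1$ outside $\cO'$. Replace $g$ by $T\oplus\psi(g-T)$. Trajectories are unchanged until they first enter $\cO'$, and they are in $\cO$ one step later. The new system equals $T$ on $\overline\cO$ and is within $Cs$ of $T$ in $C^r$. Taking $s=\varepsilon/C$ proves 1) and 2), and Lemma~\ref{reach} gives global stability.

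If $T$ is $C^\infty$, so are all the systems constructed. Letting $r\to\infty$ and $\varepsilon\to0$ gives the last assertion.\hfill$\blacksquare$

\subsection{Noise with infinitely many values}

The simulations in \cite{Vaidya} are posed with noise that is uniform on an interval. That case is much easier, because a set of noise values of small probability can be blocked everywhere.

\begin{proposition}
Let the noise be independent and identically distributed, with support an infinite compact metric space $W$. Let $\xi\mapsto T_\xi$ be a continuous family of $C^r$ maps $X\to\operatorname{int}X$, $1\le r<\infty$, satisfying Assumption~\ref{local} and \eqref{GD}. Then there are globally stable continuous families $g_\xi$, equal to $T_\xi$ on $\overline\cO$, with $\sup_\xi\|g_\xi-T_\xi\|_{C^r}$ arbitrarily small.
\end{proposition}

\begin{IEEEproof}
By compactness, $L$, $\delta_0$ and $\Pi$ can be chosen for the whole family. Take $\alpha$ as in \eqref{alpha} and $J>d/\alpha$. The space $W$ contains arbitrarily many disjoint nonempty open sets. Choose $J$ of them, $W_1,\dots,W_J$, with total probability at most $1-\sqrt\beta$. Let $A$ be the set of points from which no word with letters outside $\bigcup_jW_j$ leads into $\cO$. Then \eqref{survive} holds on $A$ in the form $\Prob_x\{\tau>n\}\geq\beta^{n/2}$. As in Lemma~\ref{thin}, $m(\cN_h(A))\le Ch^\alpha$ for all $h\le1$.

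Pick $\zeta_j\in W_j$, and choose $t_1,\dots,t_J$ independently and uniformly in a fixed small ball of $\mathbb R^D$. By \eqref{tube}, the probability that some point $x$ of an $h$-net has $\Pi(T_{\zeta_j}(x)+t_j)\in\cN_{Ch}(A)$ for all $j$ is $O(h^{J\alpha-d})$. Letting $h\to0$, we see that almost surely no $x\in X$ has all $J$ images in $A$.

Put $g_\xi=\Pi\circ(T_\xi+\sum_j\psi_j(\xi)t_j)$, where $\psi_j:W\to[0,1]$ is continuous, vanishes outside $W_j$, and equals $1$ at $\zeta_j$. Restore the maps on $\overline\cO$ as above. Every point now has a word leading into $\cO$. Nearby words work for nearby points, and they have positive probability. Compactness and the Markov property finish the proof, as in Lemma~\ref{reach}.
\end{IEEEproof}

\section{Lyapunov measure and Lyapunov function}\label{s-function}

We return to finitely many noise values.

\begin{definition}[Lyapunov function]
A \emph{Lyapunov function} for $\cO$ is a continuous function $V:X\to(0,\infty)$ such that $\mathbb UV\le\gamma V$ on $X_1$ for some $\gamma<1$.
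\end{definition}

Fix $1\le r\le\infty$ and a $C^r$ system satisfying Assumption~\ref{local}. Let $\mathcal S^r$ be the space of all $C^r$ systems that agree with it on $\overline\cO$, with the $C^r$ topology. Let $\cL\subset\mathcal S^r$ consist of the systems with a geometric Lyapunov measure, and $\cG\subset\mathcal S^r$ of those with a Lyapunov function. The first part of the next theorem is a standard drift argument \cite{MT}. The second rests on Theorem~\ref{main}.

\begin{theorem}\label{function}
Let $Q\geq2$.
\begin{enumerate}
\item A system in $\mathcal S^r$ belongs to $\cG$ if and only if it is globally stable. The Lyapunov function can then be taken to be a polynomial.
\item The set $\cG$ is open, and $\cG\subset\cL\subset\overline\cG$. In particular, $\cL$ and $\cG$ coincide outside the closed nowhere dense set $\partial\cG$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) A Lyapunov function gives $\Prob_x\{\tau>n\}\le\gamma^n\max V/\min V$ for every $x$. This implies both global stability and \eqref{GD}.

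Conversely, let the system be globally stable. Take a continuous $\psi:X\to[0,1]$ equal to $1$ on $X_1$ and to $0$ on $\cO_0$. For $n\geq1$ we have $\mathbb U^n\psi(x)\le\Prob_x\{\tau>n-1\}$. By \eqref{tail}, the series $V_0=\sum_{n\geq0}\mathbb U^n\psi$ converges uniformly, and $V_0-\mathbb UV_0=1$ on $X_1$. Any polynomial $V$ within $1/2$ of $2V_0+1$ on $X$ is positive there and satisfies $\mathbb UV\le V-1$ on $X_1$. Since $V$ is bounded on $X$, it is a Lyapunov function.

2) By uniform continuity, a Lyapunov function for one system is also one for all nearby systems, with a slightly larger $\gamma$. So $\cG$ is open. The inclusion $\cG\subset\cL$ was shown above, and $\cL\subset\overline\cG$ is Theorem~\ref{main}. The boundary of an open set is closed and nowhere dense.
\end{IEEEproof}

\section{Verification in finite dimension}\label{s-ulam}

Partition $X_1$, up to a null set, into finitely many Borel cells $\Delta_a$ of positive volume and diameter at most $h$. The set-oriented approximation of $\mathbb P_1$ \cite{DJ,Vaidya} is the sub-Markov matrix
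\[
(P_h)_{ab}=\sum_ip_i\,\frac{m(\Delta_a\cap T_i^{-1}\Delta_b)}{m(\Delta_a)} .
\]
Let $m_h$ be the row vector of the volumes $m(\Delta_a)$. We identify row vectors with measures whose density is constant on each cell.

\begin{definition}[Uniform discrete Lyapunov measures]
The system has \emph{uniform discrete Lyapunov measures} if there are $\gamma<1$ and $K$ with the following property. Along some sequence of partitions with $h\to0$, there are vectors $\mu_h\geq m_h$ of total mass at most $K$ satisfying $\mu_hP_h\le\gamma\mu_h$.
\end{definition}

In \cite{Vaidya}, the computation on a single partition certifies a weaker property called coarse stability. With bounds that are uniform in the mesh, it generically characterizes global stability.

\begin{theorem}\label{ulam}
Let $Q\geq2$ and $T\in\mathcal S^r\setminus\partial\cG$. The following are equivalent:
\begin{enumerate}
\item $T$ has a geometric Lyapunov measure;
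\item $T$ is globally stable;
\item $T$ has a polynomial Lyapunov function for $\cO$;
\item $T$ has uniform discrete Lyapunov measures.
\end{enumerate}
When they hold, there is $\gamma_1<1$ such that, for every $\gamma\in(\gamma_1,1]$ and every sequence of partitions with $h\to0$,
\begin{equation}\label{converge}
m_h(I-\gamma^{-1}P_h)^{-1}\longrightarrow\sum_{n\geq0}\gamma^{-n}\mathbb P_1^nm\qquad\text{in total variation}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{function} gives the equivalence of 1)--3). The operator $\mathbb P_1$ acts as a contraction on densities in $L^1(X_1,m)$. Averaging over the cells is a contraction $\mathbb E_h$ that converges strongly to the identity. The density of $m_hP_h^n$ is $(\mathbb E_h\mathbb P_1)^n1$. Hence, for each fixed $n$,
\begin{equation}\label{termwise}
m_hP_h^n\longrightarrow\mathbb P_1^nm\qquad\text{in total variation}.
\end{equation}
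If 4) holds, the mass of $m_hP_h^n$ is at most $K\gamma^n$. Then \eqref{termwise} gives \eqref{GD}, which is 1).

Suppose 3) holds, with $\mathbb UV\le\gamma_0V$ on $X_1$, and take $\gamma_1\in(\gamma_0,1)$. Let $V_a$ be the value of $V$ at a point of $\Delta_a$. By uniform continuity, for small $h$ and all $a$,
\[
\sum_b(P_h)_{ab}V_b\le\gamma_0V_a+o(1)\le\gamma_1V_a .
\]
So the row sums of $P_h^n$ are at most $C\gamma_1^n$, uniformly in $h$. The left side of \eqref{converge} equals $\sum_n\gamma^{-n}m_hP_h^n$, and \eqref{converge} follows from \eqref{termwise} by dominated convergence. For $\gamma<1$ these vectors satisfy 4).
\end{IEEEproof}

\section{Examples}\label{s-examples}

In both examples, $T_i$ is the time-$t_i$ map of a flow, with $t_i>0$. The system is thus a differential equation sampled at random times.

\begin{example}[Two maps are needed]\label{pendula}
On the torus $X=(\mathbb R/2\pi\mathbb Z)^d$, consider $d$ overdamped pendula
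\[
\dot\theta_j=-\sin\theta_j,\qquad j=1,\dots,d,
\]
with $\cO=(-1,1)^d$. We have $\tan(\theta_j(t)/2)=e^{-t}\tan(\theta_j(0)/2)$. So the points still outside $\cO$ at time $t$ have volume at most $Ce^{-t}$, and there is a geometric Lyapunov measure. The exceptional set is the union of the hypersurfaces $\theta_j=\pi$. It contains $2^d-1$ common fixed points.

For $Q=2$, Theorem~\ref{main} removes this set by an arbitrarily small smooth perturbation, however large $d$ is. For $Q=1$, every $C^1$-small perturbation $g$ is a diffeomorphism of $X$ that maps $\overline\cO$ into $\cO$. Global stability would give $g^n(X)\subset\cO$ for some $n$, contradicting surjectivity. Hence Theorem~\ref{main} is false for $Q=1$.
\end{example}

\begin{example}[The perturbation has to be chosen]
Take smooth functions $a,b$ on the circle, both of negative mean, with $\max(a,b)\geq1$ everywhere. Write $(\rho,\phi)$ for the polar coordinates of $(y,z)\in\mathbb R^2$, and choose $\rho_1>0$ with $\rho_1^2>\max(\|a\|_\infty,\|b\|_\infty)$. Let $X$ be the solid torus of points $(\theta,y,z)$ with $\rho\le\rho_1+3$. Define a vector field by
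\begin{align*}
\dot\theta&=0,&\dot y&=(a(\theta)+\rho^2)y,&\dot z&=(b(\theta)+\rho^2)z&&\text{for }\rho\le\rho_1,\\
\dot\theta&=-\sin\theta,&\dot\phi&=-\sin\phi,&\dot\rho&=\rho_1+2-\rho&&\text{for }\rho\geq\rho_1+1 .
\end{align*}
In between, use a smooth convex combination of the two fields. Both have $\dot\rho>0$ there. Let $\cO$ be a small coordinate box about the sink $\theta=\phi=0$, $\rho=\rho_1+2$.

In the inner region, $|y|$ or $|z|$ grows at least like $e^t$, according to the value of $\theta$. So the points that have not reached the outer region by time $ct$ have volume at most $Ce^{-ct}$. As in Example~\ref{pendula}, the points of the outer region that need more than a time $(1-c)t$ to reach $\cO$ have volume at most $Ce^{-(1-c)t}$. Taking the preimage under the time-$ct$ map multiplies volume by at most $e^{Cct}$. For small $c$ this proves \eqref{GD}.

Now add the drift $\dot\theta=\varepsilon$ near $\rho=0$. The circle of equilibria $\rho=0$ becomes a periodic orbit. Its transverse exponents are the means of $a$ and $b$, so it is attracting. It has a trapping neighborhood, which persists under all further small perturbations of the maps. Therefore $T$ lies in the closure of an open set of systems that are not even a.e.\ stable. For $Q\geq2$, Theorem~\ref{main} shows that it also lies in the closure of the open set of globally stable systems. In particular, the conclusion of that theorem need not hold for a generic small perturbation.
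\end{example}

\section{Conclusions}\label{s-concl}

For at least two local diffeomorphisms of a compact manifold, with a trapping neighborhood of a locally stable equilibrium, a geometric Lyapunov measure guarantees that a globally stable system with the same noise lies arbitrarily close. Outside a nowhere dense set of such systems, geometric Lyapunov measures, Lyapunov functions and uniform discrete Lyapunov measures therefore certify the same property.

The perturbation is found by a probabilistic argument and may act in all state directions. We have not treated perturbations restricted to given control inputs. The proof also uses the geometric rate in \eqref{GD} in an essential way. Whether a.e.\ stability with no rate has the same consequence is not settled here.

\begin{thebibliography}{99}

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems Control Lett.}, vol.~39, pp.~63--70, 2000.

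\bibitem{Rantzer}
A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, pp.~161--168, 2001.

\bibitem{vH}
R.~van Handel, ``Almost global stochastic stability,'' \emph{SIAM J. Control Optim.}, vol.~45, pp.~1297--1313, 2006.

\bibitem{VM}
U.~Vaidya and P.~G. Mehta, ``Lyapunov measure for almost everywhere stability,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp.~307--323, 2008.

\bibitem{KWL}
\"O.~Karabacak, R.~Wisniewski, and J.-J. Leth, ``On the almost everywhere stability of discrete-time dynamical systems,'' arXiv:1609.07539, 2016.

\bibitem{Vaidya}
U.~Vaidya, ``Stochastic stability analysis of discrete time system using Lyapunov measure,'' arXiv:1503.04438, 2015.

\bibitem{Pemantle}
R.~Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol.~18, pp.~698--712, 1990.

\bibitem{Nishimura}
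Y.~Nishimura, ``Stabilization by artificial Wiener processes,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~3574--3579, 2016.

\bibitem{Elam}
K.~Elamvazhuthi, ``Noise-induced navigation in non-convex domains and compact manifolds,'' arXiv:2610.10949, 2026.

\bibitem{Araujo}
V.~Ara\'ujo, ``Attractors and time averages for random maps,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~17, pp.~307--369, 2000.

\bibitem{Sumi}
H.~Sumi, ``Cooperation principle, stability and bifurcation in random complex dynamics,'' \emph{Adv. Math.}, vol.~245, pp.~137--181, 2013.

\bibitem{HN}
A.~J. Homburg and M.~Nassiri, ``Robust minimality of iterated function systems with two generators,'' \emph{Ergodic Theory Dynam. Systems}, vol.~34, pp.~1914--1929, 2014.

\bibitem{Hayashi}
S.~Hayashi, ``Connecting invariant manifolds and the solution of the $C^1$ stability and $\Omega$-stability conjectures for flows,'' \emph{Ann. of Math.}, vol.~145, pp.~81--137, 1997.

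\bibitem{BC}
C.~Bonatti and S.~Crovisier, ``R\'ecurrence et g\'en\'ericit\'e,'' \emph{Invent. Math.}, vol.~158, pp.~33--104, 2004.

\bibitem{Krieger}
W.~Krieger, ``On the subsystems of topological Markov chains,'' \emph{Ergodic Theory Dynam. Systems}, vol.~2, pp.~195--202, 1982.

\bibitem{CL}
V.~Chv\'atal and L.~Lov\'asz, ``Every directed graph has a semi-kernel,'' in \emph{Hypergraph Seminar}, Lecture Notes in Math., vol.~411. Springer, 1974, p.~175.

\bibitem{SYC}
T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Statist. Phys.}, vol.~65, pp.~579--616, 1991.

\bibitem{KH}
V.~Yu. Kaloshin and B.~R. Hunt, ``Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I,'' \emph{Ann. of Math.}, vol.~165, pp.~89--170, 2007.

\bibitem{FK}
H.~Furstenberg and Y.~Kifer, ``Random matrix products and measures on projective spaces,'' \emph{Israel J. Math.}, vol.~46, pp.~12--32, 1983.

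\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}. London: Springer, 1993.

\bibitem{DJ}
M.~Dellnitz and O.~Junge, ``On the approximation of complicated dynamical behavior,'' \emph{SIAM J. Numer. Anal.}, vol.~36, pp.~491--515, 1999.

\end{thebibliography}
\end{document}
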